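\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\renewcommand{\baselinestretch}{1.15}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Echo Chambers from Pooled Evidence:\\
A Short Proof of Giovanniello's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short proof of the echo chamber theorem of \citet{G21}. The setting is
her cheap-talk game among voters: two symmetric parties advertise only moderate
candidates, with an intensity strictly between zero and one, and each receiver
believes a given number of senders. Ties aside, a sender is willing to report
all he knows, and his report matters for the vote, exactly when he and his
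receiver lie between two cut-offs and on the same side of the centre. The proof
applies Bayes' rule once, to the evidence that the two voters hold together.
Inside a chamber they agree whatever this evidence is. In the remaining cases
either the receiver ignores the report or one of two lies pays.

\medskip
\noindent\textsc{Keywords}: Cheap Talk; Echo Chambers; Voting; Pooled Evidence.

\noindent\textsc{JEL Classification}: C72, D72, D83.
\end{abstract}

\section{Introduction}

Voters learn about candidates from campaigns and also from one another. A friend
who passes on political news has a stake in the election, however, and nothing
stops him from suppressing what he has seen or inventing what he has not. How
far a campaign message travels therefore depends on which voters can trust each
other.

\citet{G21} answers this question in a model of informative advertising followed
by cheap talk. Her main result (Theorem~2) is that two cut-offs, one on each side
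of the ideological centre, delimit two echo chambers. Truthful revelation is
possible and credible within a chamber and in no other pair of voters. In
particular it fails between voters on opposite sides of the centre, however
close they are.

This paper gives a simpler proof of that theorem, in both directions and with
the same cut-offs. I work in her symmetric game, in which only moderates are
advertised, advertising is interior, and the network enters through the number
of senders that a receiver believes. The words ``possible and credible'' are not
formally defined in the original. I take them to mean that the sender never
gains by lying when he is believed, and that his message can affect the vote.

The original argument, which is the only one I know, has two rounds. It first
treats a single sender, listing his expected payoffs from the different messages
at each of three information sets and solving the resulting inequalities. It
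then repeats the calculation with $k$ senders. At the end, the thresholds found
for the sender turn out to equal those found separately for the receiver.

I start from the reason for this equality. Conditional on the evidence of
\emph{both} voters, sender and receiver hold the same belief, so one table gives
the preferred party of each. If they occupy the same row, the truth always
obtains the vote that the sender wants. If they do not, and the receiver can be
swayed, a profitable lie can be read from the table. No expected payoff from a
message is computed, no incentive inequality is solved, and the case of a single
sender needs no separate treatment.

The idea of comparing preferences at pooled information comes from work on
deliberation in committees. \citet{C00} shows that sincere revelation in a
jury's straw poll is an equilibrium precisely when the jurors would agree on the
verdict at every profile of signals; see also \citet{AF06}. My contribution is
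to apply this idea to Giovanniello's game. I use none of the committee results,
and the necessity of agreement does have to be checked, since with richer
signals truthful communication can coexist with ex-post conflict \citep{DKL15}.

The underlying model of cheap talk is that of \citet{CS82}, and the combination
of advertising and word of mouth goes back to \citet{GM11}. Equilibria in which
each link is either truthful or uninformative, and in which incentives depend on
the number of truthful links, are studied by \citet{GGS13}.

Section~2 sets out the game and Section~3 states the theorem. Section~4, which
the proof does not use, examines the assumptions, and Section~5 sums up. The
Appendix contains the proofs.

\section{The Model}

The game is the communication stage of \citet[Section~4]{G21}, with signals and
messages written as sets.

\medskip
\noindent\textit{Parties.}
Each party $J\in\{L,R\}$ fields a moderate, $t_J=m$, with probability
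$\sigma\in(0,1)$, and otherwise an extremist, $t_J=m/2$. The two types are
independent and $0<m<1/4$. The candidates stand at $t_L$ and $1-t_R$. Extremists
are not advertised. The advertisement for a moderate reaches each voter with
probability $x\in(0,1)$, independently across voters and
parties.\footnote{Advertising is already fixed when voters talk, so these are
data of the communication game, and I do not require them to be optimal for the
parties. If $x=0$ senders have nothing to report, and if $x=1$ receivers have
nothing to learn from them.}

\medskip
\noindent\textit{Voters.}
A voter with bliss point $i\in(0,1)$ obtains $t_L-i$ if $L$ wins and $i-(1-t_R)$
if $R$ wins.\footnote{These are the expressions used in the original
calculations. They equal minus the distance to the winner when $m\le i\le 1-m$.
Any other voter strictly prefers the nearer party in every state under either
specification, so Lemma~\ref{table} and Theorem~\ref{echo} hold for both.}
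Her gain from $L$ over $R$ is thus
\begin{equation}\label{gain}
1+t_L-t_R-2i .
\end{equation}
Voting is sincere. A sender treats the vote of each of his receivers as
decisive, so his receivers can be considered one at a time.\footnote{As in the
original appendix, his expected payoff is taken jointly over the candidates'
types and the receiver's vote.}

\medskip
\noindent\textit{Information Diffusion.}
A voter's \emph{evidence} is the set of parties whose advertisement has reached
that voter. A receiver (she) has $k\ge1$ senders. Each sender (he) privately
sends her a message $M\subseteq\{L,R\}$, a costless and unverifiable claim about
his evidence. The two voters in a pair know each other's bliss points.

The receiver, with bliss point $r$, believes $n$ of her senders and ignores the
rest. Fix one of the $n$, with bliss point $s$ and evidence $A$, and suppose that
the other $n-1$ are truthful. Let $B$ be the union of their evidence and her own.
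A party with an extremist belongs to neither $A$ nor $B$, while
\begin{equation}\label{miss}
\Pr(J\notin A\mid t_J=m)=1-x,\qquad \Pr(J\notin B\mid t_J=m)=(1-x)^{n}.
\end{equation}
These two events are independent given $t_J$, and the type and evidence of one
party are independent of those of the other.

Giovanniello computes her cut-offs with $n=\beta k$, where $\beta\in(0,1)$ is the
degree of homophily, whether or not this number is an integer. To cover all such
values I take \eqref{miss} as the description of the pair's information for
every real $n>0$.

\medskip
\noindent\textit{Timing.}
Types are drawn, advertisements are seen, messages are sent simultaneously, and
votes are cast. A receiver who believes the message $M$ votes as she would if she
knew that $A=M$. Every pair $(A,B)$ has positive probability, so Bayes' rule
determines all her beliefs.

\begin{definition}\label{def}
Truthful revelation in the pair $(s,r)$ is \emph{possible} if, when the receiver
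believes the sender, the message $M=A$ is optimal for him for every $A$. It is
\emph{credible} if, in addition, she acts on it: for some $B$ her vote depends on
$M$.
\end{definition}

For integer $n$, possibility for each of the $n$ believed senders is exactly the
equilibrium condition of the $k$-sender game in which they are truthful and the
others \emph{babble}, that is, draw a message uniformly at random. Babbling
senders cannot affect the vote and so have no reason to deviate.

\section{Echo Chambers}

I first ask which party a voter would prefer if $A$ and $B$ were both laid before
her. Put
\begin{equation}\label{cutoffs}
p=\frac{1-\sigma}{1-\sigma+\sigma(1-x)^{n+1}},\qquad
q_l=\frac12-\frac m4\,p,\qquad q_r=\frac12+\frac m4\,p .
\end{equation}
Since $0<p<1$, we have $0<q_l<1/2<q_r<1$.

\begin{lemma}\label{table}
Conditional on $(A,B)$, a voter with bliss point $i$ strictly prefers the party
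shown below.
\[
\begin{array}{c|ccc}
 & \multicolumn{3}{c}{\text{pooled evidence } A\cup B}\\
 & \{R\} & \ \emptyset\text{ or }\{L,R\}\ & \{L\}\\ \hline
i<q_l     & L & L & L\\
q_l<i<1/2 & R & L & L\\
1/2<i<q_r & R & R & L\\
q_r<i     & R & R & R
\end{array}
\]
\end{lemma}
\begin{proof}Given in the Appendix.\end{proof}

The first and last rows describe \emph{partisans}. The intervals $(q_l,1/2)$ and
$(1/2,q_r)$ of the two middle rows are the \emph{chambers}.

\begin{theorem}[{\citealp[Theorem~2]{G21}}]\label{echo}
In the game of Section~2, with $\sigma,x\in(0,1)$ common to the two parties and
any $n>0$, let $s,r\notin\{q_l,1/2,q_r\}$. Truthful revelation is possible and
credible if and only if $s$ and $r$ both lie in $(q_l,1/2)$ or both lie in
$(1/2,q_r)$.
\end{theorem}
\begin{proof}Given in the Appendix, where the three boundary points are also
settled.\end{proof}

With $n=\beta k$, the cut-offs in \eqref{cutoffs} are the original
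$q_l(k,\beta,x)$ and $q_r(k,\beta,x)$. As $p$ increases with $n$ and $x$, the
chambers widen with $k$, $\beta$ and $x$.

The two edges of a chamber correspond to two different lies. Take a receiver in
the left chamber. A sender beyond its outer edge wants $L$ to win whatever the
evidence, so he invents good news about $L$. A sender across the centre wants $R$
to win when both candidates are moderate, so he hides good news about $L$. The
second lie pays however near he is to the receiver, which is why the direction of
the bias matters as well as its size.

\section{Discussion}

\subsection{The number of believed senders}

Like the original cut-offs, Theorem~\ref{echo} treats the number of believed
senders as given. It makes no claim about a variant in which this number is
random and hidden from the sender. When the receiver's network is known to its
members, the number can instead be derived from their bliss points.

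\begin{corollary}\label{count}
Fix a receiver and $k$ senders whose bliss points are commonly known and differ
from $1/2$ and from the cut-offs \eqref{cutoffs} for $n=0,\dots,k$. Consider
equilibria in which every sender is truthful or babbles. There is an
$n^*\in\{0,\dots,k\}$ such that a sender is truthful and credible in some such
equilibrium if and only if he shares a chamber with the receiver at $n=n^*$. One
equilibrium serves for all these senders.
\end{corollary}
\begin{proof}Given in the Appendix.\end{proof}

\subsection{The scope of the statement}

The requirement that the receiver act on the message cannot be dropped from
Definition~\ref{def}. Every sender is willing to tell the truth to a partisan,
because nothing he says changes her vote. Giovanniello notes this in her
Lemma~3(i), and her Theorem~2 places such receivers outside the chambers.

Two other features of the statement are also needed. Revelation must mean
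revelation of all the sender's evidence, and advertising must be symmetric, as it
is in the equilibria that she studies.

\begin{remark}\label{scope}
(i) Let $k=n=1$. If $r<1/2<s$ and both are close enough to $1/2$, there is an
equilibrium in which the sender reveals part of his evidence and affects the
vote.

(ii) If the parties advertise with different intensities $0<x_R<x_L<1$, and $q_l$
is computed with $x_L$, then truthful revelation is impossible for some pairs in
$(q_l,1/2)$.
\end{remark}
\begin{proof}Given in the Appendix.\end{proof}

By part (i), the informal description of a chamber as a system that exchanges no
information with outsiders fits the equilibria in which senders are truthful or
ignored. It does not fit every equilibrium.

\section{Conclusion}

In this model a chamber is a set of voters who can be swayed by evidence and who
draw the same conclusion from every body of pooled evidence. Their agreement
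makes honesty optimal, and a disagreement at either edge of the chamber yields a
profitable lie. The network matters only through the probability that a moderate
goes unnoticed, so it moves the cut-offs and leaves the argument unchanged.

\appendix
\section*{Appendix}

The first two proofs make up the whole argument for the theorem.

\paragraph{Proof of Lemma~\ref{table}.}
By independence, beliefs about the two parties are updated separately. If
$J\in A\cup B$, then $t_J=m$. The event $J\notin A\cup B$ has probability one for
an extremist and $(1-x)^{n+1}$ for a moderate. On this event, therefore, the
candidate is an extremist with probability $p$, and his expected type is
$m-pm/2$. Hence the expectation of \eqref{gain} given $(A,B)$ is $2(i^*-i)$,
where
\[
i^*=\frac12+\frac12\,\mathbb E[t_L-t_R\mid A,B]=
\begin{cases}
q_l & \text{if } A\cup B=\{R\},\\
1/2 & \text{if } A\cup B=\emptyset \text{ or } \{L,R\},\\
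q_r & \text{if } A\cup B=\{L\}.
\end{cases}
\]
The table records the sign of $i^*-i$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{echo}.}
A believing receiver votes for the entry in her row and in column $M\cup B$.
Conditional on $B$, the sender wants the entry in his row and in column
$A\cup B$. His expected payoff is an average over $B$, in which $B=\emptyset$ has
positive weight whatever $A$ is.

If $r<q_l$ or $r>q_r$, the receiver's row is constant, so revelation is not
credible. Otherwise we may assume, by symmetry, that $q_l<r<1/2$. She then votes
for $R$ if and only if $M\cup B=\{R\}$. In particular, any message containing $L$
secures a vote for $L$, whereas the message $\{R\}$ obtains a vote for $R$ when
$B=\emptyset$. So her vote depends on the message, and there are three cases.
\begin{itemize}
\item $q_l<s<1/2$. The two voters have the same row. The message $M=A$ gives the
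sender the vote he wants for every $B$, so it is optimal.
\item $s<q_l$. A sender with $A=\{R\}$ wants $L$ for every $B$. The truth
sometimes yields $R$, and the lie $\{L,R\}$ never does, so the lie is strictly
better.
\item $s>1/2$. A sender with $A=\{L,R\}$ wants $R$ for every $B$. The truth never
yields $R$, and the lie $\{R\}$ sometimes does, so the lie is strictly better.
\hfill$\blacksquare$
\end{itemize}

\paragraph{Boundary points.}
Let an indifferent voter vote for $L$, as in the original model. A receiver at
$q_l$, $1/2$ or $q_r$ then votes like those immediately to her left, and is
classified with them. A sender at an endpoint of a chamber weakly prefers every
entry in that chamber's row, so the first case above applies to him. For
arbitrary bliss points, then, truthful revelation is possible and credible
exactly when
\[
r\in(q_l,1/2],\ s\in[q_l,1/2]\qquad\text{or}\qquad
r\in(1/2,q_r],\ s\in[1/2,q_r].
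\]

\paragraph{Proof of Corollary~\ref{count}.}
Let $S(n)$ be the set of senders who share a chamber with the receiver at $n$.
Chambers widen with $n$, so $S(n)\subseteq S(n+1)$. Let $n^*$ be the largest
$n\in\{0,\dots,k\}$ with $|S(n)|\ge n$. The number $N=|S(n^*)|$ satisfies
$n^*\le N\le k$, hence $|S(N)|\ge N$, hence $N=n^*$. By Theorem~\ref{echo}, it is
an equilibrium for the senders in $S(n^*)$ to be truthful and for the rest to
babble, and the former are credible. (If $n^*=0$, everyone babbles.)

Conversely, let $C$ be the set of truthful senders in an equilibrium, let
$n=|C|$, and suppose that one of them is credible. They enter the receiver's
decision symmetrically, so all of them are. Theorem~\ref{echo} gives
$C\subseteq S(n)$. Thus $n\le n^*$ and $C\subseteq S(n^*)$.
\hfill$\blacksquare$

\paragraph{Proof of Remark~\ref{scope}.}
(i) Let the sender say ``yes'' if $A=\{L\}$ and ``no'' otherwise, with unused
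messages read as ``no''. Let the receiver vote for $R$ exactly when she hears
``no'' and $L\notin B$.

Consider the receiver. If she hears ``yes'' or $L\in B$, then $i^*\ge1/2>r$, and
$L$ is optimal. Otherwise she knows that $A\cup B\ne\{L\}$, and she gives positive
probability to $A\cup B=\{R\}$. Her expectation of $i^*$ is then below $1/2$, so
$R$ is optimal for $r$ near $1/2$.

The sender's message matters only when $L\notin B$, so condition on this event.
If $A\ne\{L\}$, then $i^*\le1/2<s$, and ``no'' is optimal. If $A=\{L\}$, then
$i^*\ge1/2$, strictly so when $B=\emptyset$, and ``yes'' is optimal for $s$ near
$1/2$.

(ii) Let $p_J$ be the value of $p$ at $x=x_J$, so that $p_L>p_R>0$. The
computation in Lemma~\ref{table} now gives $i^*=q_l$ at $\{R\}$, gives
$i^*\ge1/2$ when $L\in A\cup B$, and at $\emptyset$ gives
\[
i^*=q_0\equiv\frac12-\frac m4\,(p_L-p_R)\in(q_l,1/2).
\]
Take $q_l<r<q_0<s<1/2$. The receiver still votes for $R$ if and only if
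$M\cup B=\{R\}$. If a sender with $A=\emptyset$ reports $\{R\}$, he changes her
vote exactly when $B=\emptyset$, and he changes it to $R$. Since $s>q_0$, this is
a strict gain. \hfill$\blacksquare$

\end{document}
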